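# Attention as Gauge Cooling: Unitary Relations Have No False Vacua

Claude

*Autonomous unpublished manuscript*

## Abstract

If the recorded relation between Alice and Bob disagrees with what their common acquaintances imply, the obvious repair is to move it toward what they imply, for all pairs at once. Can the repair come to rest while contradictions remain? Sarkar, Mukherjee and Sato [1] derived this triangle update from gauge symmetry and proposed that it drives relations toward a flat connection. For real orthogonal relations it need not. We prove that over the complex numbers the obstruction disappears: in every dimension $d$ and on every complete graph, each local minimum of the $U(d)$ Wilson action is flat. The reason is an exact identity that makes the action harmonic along a family of Möbius flows. For generic entity weights every non-flat critical point is a strict saddle, and for $SU(2)$ this holds for all weights. Genericity cannot be dropped for $U(d)$, because every SIC-POVM gives a non-flat second-order critical point. We then give a Wilson-loop attention score that, at every temperature and with small residual steps, flattens almost every initial connection in both cases. The two scores used in [1] do not: each has a non-flat attractor on 28 entities.

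## 1 Flatness and the Wilson action

Lattice gauge theorists cool a field by moving each link toward the sum of the paths around it [2, 3]. Cooling lowers the Wilson action, but it may stop at a *false vacuum*, a local minimum that still carries curvature. Edge attention poses the same problem on a different lattice. Every pair of entities carries a relation, every triple is a plaquette, and depth plays the role of cooling time. A false vacuum is a set of contradictions that no small correction can reduce.

**Connections and the action.** There are $n\ge3$ entities, with weights $w_i>0$ summing to one. Write $\mathbb E_k=\sum_kw_k$. A bare $\mathbb E$ averages all entity indices independently, so indices may coincide. A *connection* assigns transports $T_{ij}\in U(d)$, with $T_{ji}=T_{ij}^*$ and $T_{ii}=I$. Its triangle holonomies and mean Wilson loop are
$$H_{ijk}=T_{ij}T_{jk}T_{ki},\qquad W(T)=\mathbb E\operatorname{tr}H_{ijk}.$$
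The function $W$ is real and invariant under gauge transformations $T_{ij}\mapsto g_iT_{ij}g_j^{-1}$. The Wilson action is
$$d-W=\tfrac12\,\mathbb E\|I-H_{ijk}\|^2,$$
in the Frobenius norm. It vanishes exactly on the *flat* connections $T_{ij}=g_ig_j^{-1}$. We work with $W$, so a false vacuum is a non-flat local maximum. A critical point is *weakly stable* if the Hessian of $W$ is negative semidefinite, and a *strict saddle* otherwise.

**The flattening question.** Reference [1] determines the form of an equivariant edge update and instantiates it as holonomy attention. Its discussion takes flatness to be the goal of the routing, and interprets AlphaFold's pair stack in the same way. Symmetry alone does not say whether that goal is reached.

For the group $O(d)$ used there, an obstruction is immediate. The signs $\det H_{ijk}$ are constant on each component of the space of connections, they form $2^{\binom{n-1}2}$ possible patterns, and $W$ has a maximum on every component. Passing to $U(d)$ joins the components. We show that it removes every false vacuum as well.

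**Prior work.** For signs, $-W$ is the energy of structural balance, whose local minima under single flips are the jammed states [4]. Continuous models of balance use real matrices that are unconstrained [5] or have fixed Frobenius norm [6], so their entries are not group elements. For $U(1)$, the gradient flow of $W$ is the triangle-coupled edge Kuramoto model [7]. Wang [8] studies the thermodynamics of an $SU(2)$ plaquette model on the same complex. Almost-global convergence and benign landscapes are known for variables on *nodes*, in consensus [9], synchronization [10] and self-attention [11].

Averaging a second variation over conformal vector fields is the method of Lawson and Simons [12]. Simons used it to exclude weakly stable non-flat Yang–Mills fields on spheres of dimension at least five [13], and related averages appear in [9, 10]. Here the average is exactly zero, so it yields no instability by itself. The contribution of this paper is that identity, the arguments that turn it into a landscape theorem for edge variables of every dimension, and the consequences for attention. We know of no earlier proof, even for $U(1)$.

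## 2 Harmonicity forces flatness

The argument deforms all relations at once, as seen from one entity. This section gives the results and the ideas. Appendix A states the standard theorems used, and Appendix B contains the proofs.

**Boosts from one entity.** Fix an entity $l$. The transformation $g_i=T_{li}$, which we call *gauge $l$*, sets every link at $l$ to $I$ and replaces $T_{ij}$ by $H_{lij}$. For a Hermitian matrix $X$, define the vector field
$$(V_{l,X})_{ij}=T_{il}\,\big(X-H_{lij}XH_{lij}\big)\,T_{lj}.\tag{1}$$
Its flow fixes the links at $l$ and moves each $H_{lij}$ by the Möbius flow $\dot H=X-HXH$. Below, $X$ runs over an orthonormal basis of the Hermitian matrices that contains $I/\sqrt d$.

**The action is harmonic.** The second variations along these fields involve products of a triangle loop and a square loop on four entities. After averaging over $l$, the four entities are exchangeable and the products cancel.

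**Lemma 1.** *There is a smooth vector field $Y$ on the space of $U(d)$ connections such that*
$$\Big(\mathbb E_l\sum_XV_{l,X}^2+Y\Big)W=0.$$
*At a weakly stable connection, every $V_{l,X}$ lies in the kernel of the Hessian.*

**Theorem 1 (No false vacua).** *Let $d\ge1$ and $n\ge3$.*

*(a) For all weights, every local maximum of $W$ on $U(d)$ connections is flat. In particular, every nonempty set $\{W\ge c\}$ is connected.*

*(b) For all weights outside a closed semialgebraic subset of the open simplex, of dimension less than $n-1$, every non-flat critical point is a strict saddle.*

We call the weights in (b) *generic*. The local maxima in (a) need not be isolated modulo gauge.

*Proof intuition.* By the strong maximum principle, the flows (1) carry a local maximum through other local maxima. Staying critical along them freezes the determinant of every holonomy, which is possible only if every holonomy is Hermitian. Among such connections a new deformation becomes available, which pushes one entity toward being a copy of another. It increases $W$ unless the connection is flat.

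For (b), suppose a weakly stable point persists as the weights vary. Then $\partial W/\partial w_l$ must be stationary along the kernel of the Hessian. But $V_{l,I}$ lies in that kernel, and it strictly increases $\partial W/\partial w_l$ unless the holonomies at $l$ are Hermitian.

**Instances.** For unit quaternions a different average is strictly positive, and no condition on the weights is needed.

**Theorem 2 (Quaternions).** *For every $n$ and all weights, every non-flat critical point of $W$ on $SU(2)$ connections is a strict saddle.*

The same statement is false for $U(d)$. A *SIC-POVM* in $\mathbb C^r$, $r\ge2$, is a set of $r^2$ unit vectors with $|\langle\psi_i,\psi_j\rangle|^2=1/(r+1)$ for $i\ne j$ [14]. The simplest is a regular tetrahedron on the Bloch sphere.

**Proposition 1.** *For every SIC-POVM and every $d$, the connection $T_{ij}=\sqrt{r+1}\,\langle\psi_i,\psi_j\rangle I$ (for $i\ne j$) is non-flat and weakly stable at equal weights.*

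So no argument that uses only two derivatives at the point can prove Theorem 1(a). These connections are saddles of higher order.

## 3 The dynamics: attention that flattens

We now update all edges simultaneously, with a residual step $\eta$:
$$T_{ij}\leftarrow\Pi\Big((1-\eta)T_{ij}+\eta\sum_k\alpha_k\,T_{ik}T_{kj}\Big),\qquad \alpha_k=\frac{w_ke^{\beta s_k}}{\sum_lw_le^{\beta s_l}}.\tag{2}$$
Here $\Pi$ is the polar projection, and the weights act as a bias on the attention logits. The update in [1] has $\eta=1$.

For the edge $ij$, write $H_k=H_{ikj}$. Reference [1] uses two scores. The *square score* averages $\operatorname{Re}\operatorname{tr}(H_kH_l^{-1})/d$ over the other third vertices $l$. The *literal score* uses the triangle itself, and we take it to be $\operatorname{Re}\operatorname{tr}H_k/d$. We introduce the *curvature score*
$$s_k=\frac1{2d}\,\mathbb E_l\operatorname{Re}\big[\operatorname{tr}(H_kH_l^{-1})-\operatorname{tr}(H_kH_l)\big].\tag{3}$$
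It correlates the skew-Hermitian parts of the holonomies. As a combination of Wilson loops it has the form that [1] requires. At $\beta=0$ the layer is plain averaging over third vertices.

| Transports | Weights | False vacua | Non-flat weakly stable points | Curvature attention, small $\eta$ |
|---|---|---|---|---|
| $O(d)$ | all | at least $2^{\binom{n-1}2}-1$ | exist | preserves $\det H_{ijk}$ |
| $U(d)$ | all | none | can exist | stable fixed points are flat |
| $U(d)$ | generic | none | none | flattens almost surely |
| $SU(2)$ | all | none | none | flattens almost surely |

*Table 1: Landscape and dynamics on the complete graph.*

**Flattening holds at every temperature.**

**Theorem 3.** *Use the score (3) with any $\beta\ge0$, on $U(d)$ or $SU(2)$ connections. There is $\eta_0>0$, depending only on $d$ and $\beta$, such that the following hold for every $n$ and $0<\eta\le\eta_0$.*

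*(a) For all weights, every orbit of (2) converges, $W$ is nondecreasing along it, and every Lyapunov-stable fixed point is flat.*

*(b) For $U(d)$ with generic weights, and for $SU(2)$ with all weights, the orbit of Haar-almost every connection converges to a flat connection.*

The initial relations need not be close to any consistent assignment.

**The score matters.** Both scores of [1] can create attractors that the action does not have. They give frustrated triangles so little weight that a saddle becomes stable.

**Proposition 2.** *Take $n=28$, equal weights, and third vertices outside $\{i,j\}$. On $U(d)$ or $SU(2)$ there is a non-flat connection whose gauge orbit attracts an open neighborhood under (2), for every $0<\eta\le1$. This holds for the square score when $\beta\ge2$, and for the literal score when $\beta\ge\frac12$.*

The range includes $\beta=8$ and $\eta=1$, the values used in [1].

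## 4 Discussion

The proposal that triangle updates flatten relations is correct once the transports are complex and the score is chosen suitably. Every compact Lie group embeds in some $U(d)$, so this relaxation is always available, although the limit need not lie in the original group. Real initial data remain real under (2), so they must first be given a small random complex perturbation. Rotations of three-dimensional space can instead be lifted to unit quaternions, and a flat $SU(2)$ limit projects to a consistent system of rotations.

The theorems concern complete graphs on which every edge is updated, as in a pair stack. The experiments of [1] hold observed edges fixed, and neither Theorem 3 nor Proposition 2 covers that setting. We prove no convergence rate, and we do not identify which flat connection is reached. Trained networks also need not behave like (2). In OpenFold, violations of the triangle inequality do not fall monotonically with depth [15].

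Two questions remain open. The first is whether the degenerate saddles at exceptional weights can attract a set of positive measure. The second is whether $SO(d)$ or $SU(d)$ has false vacua for $d\ge3$. The cancellation in Lemma 1 uses the full unitary group.

## Appendix A. Results used (from [14, 16–19])

**A1. Strong maximum principle [16].** Let $X_1,\dots,X_r,Y$ be smooth vector fields on an open set $\Omega\subset\mathbb R^N$. Let $u\in C^2(\Omega)$ satisfy $(\sum_aX_a^2+Y)u\ge0$. If $u$ attains its maximum over $\Omega$ at a point of an integral curve of some $X_a$ in $\Omega$, then $u$ is constant on that curve.

**A2. Semialgebraic selection [17].** Sets defined by first-order formulas in real polynomial inequalities are semialgebraic. If the projection of a semialgebraic set to $\mathbb R^n$ has an interior point, the projection admits a $C^1$ section over some nonempty open set. Otherwise the closure of the projection has dimension less than $n$.

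**A3. Analytic ascent [18].** Let $f$ be analytic on a compact analytic Riemannian manifold. By the Łojasiewicz inequality, all critical points sufficiently near a given one have the same value. Suppose that, for constants $c,C>0$, a sequence satisfies
$$f(x_{t+1})-f(x_t)\ge c\|\nabla f(x_t)\|^2,\qquad \operatorname{dist}(x_{t+1},x_t)\le C\|\nabla f(x_t)\|.$$
Then it converges to a critical point.

**A4. Center-stable manifolds [19, Theorem III.7].** Suppose the derivative of a smooth local diffeomorphism at a fixed point has spectral radius greater than one. Then the fixed point has a neighborhood $B$ such that the points whose forward orbits stay in $B$ lie in a $C^1$ submanifold of positive codimension.

**A5. SIC-POVMs are 2-designs [14].** A SIC-POVM in $\mathbb C^r$ satisfies $\sum_i\psi_i\psi_i^*=rI$. Moreover, $\sum_i(\psi_i\psi_i^*)^{\otimes2}$ is a multiple of the projector onto symmetric tensors.

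## Appendix B. Proofs of the theorems and the two examples

### B.1 First and second variation

Write $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}MN^*$ for matrices, and put
$$A_{ij}=\mathbb E_kT_{ik}T_{kj},\qquad \rho_{ij}=A_{ij}T_{ji}=\mathbb E_kH_{ikj},\qquad K_{ij}=\tfrac12(\rho_{ij}-\rho_{ij}^*).$$
A tangent vector is a family $\Delta_{ij}=a_{ij}T_{ij}$ with $a_{ij}$ skew-Hermitian, $\Delta_{ji}=\Delta_{ij}^*$ and $\Delta_{ii}=0$. For the metric $\mathbb E\|\Delta_{ij}\|^2$, the geodesics are $e^{ta_{ij}}T_{ij}$. Their second derivative at $t=0$, as matrices, is $-\Delta_{ij}\Delta_{ji}T_{ij}$. Differentiating $W$ along a geodesic gives
$$W'=3\,\mathbb E\langle a_{ij},K_{ij}\rangle,\qquad W''=3\,Q(\Delta),\tag{4}$$
where
$$Q(\Delta)=2\,\mathbb E\operatorname{tr}(\Delta_{ij}\Delta_{jk}T_{ki})-\mathbb E\operatorname{Re}\operatorname{tr}(\Delta_{ij}\Delta_{ji}\rho_{ij}).\tag{5}$$
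The family $K_{ij}T_{ij}$ is itself tangent, so the gradient is $3K_{ij}T_{ij}$. Thus $T$ is critical exactly when every $\rho_{ij}$ is Hermitian. The form $Q$ is unchanged when the same gauge transformation is applied to $T$ and $\Delta$.

### B.2 Proof of Lemma 1

Fix $l$ and work in gauge $l$. There $V_{l,X}$ is $\Delta_{ij}=X-T_{ij}XT_{ij}$. It is tangent: $XT_{ij}^*-T_{ij}X$ is skew-Hermitian, $\Delta_{ji}=\Delta_{ij}^*$, and $\Delta_{ii}=0$. The completeness relation $\sum_XXMX=(\operatorname{tr}M)I$ gives
$$\begin{aligned}\sum_X\operatorname{tr}(\Delta_{ij}\Delta_{jk}T_{ki})={}&d\operatorname{tr}T_{ki}-\operatorname{tr}T_{jk}\operatorname{tr}(T_{jk}T_{ki})\\&-\operatorname{tr}T_{ij}\operatorname{tr}(T_{ki}T_{ij})+\operatorname{tr}H_{ijk}\operatorname{tr}(T_{ij}T_{jk}),\end{aligned}\tag{6}$$
$$\sum_X\Delta_{ij}\Delta_{ji}=2dI-(\operatorname{tr}T_{ij})T_{ij}-(\operatorname{tr}T_{ij}^*)T_{ij}^*.\tag{7}$$

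Denote the gauge-invariant loops by $[ijk]=\operatorname{tr}H_{ijk}$ and $[ijkl]=\operatorname{tr}(T_{ij}T_{jk}T_{kl}T_{li})$. The links at $l$ are trivial, so the right side of (6) is
$$d\,[lki]-[ljk][ljki]-[ijl][ijlk]+[ijk][ijkl].$$
Set $S=\mathbb E\,[ijk][ijkl]$. This number is real, since exchanging $i$ and $k$ conjugates the summand. The three products differ only by a relabeling of the four indices. Hence the average of (6) over $i,j,k,l$ is $dW-S$.

Next multiply (7) by $\rho_{ij}$ and take the real part of the trace. Since $\rho_{ij}^*=\rho_{ij}-2K_{ij}$, the result is
$$2d\operatorname{Re}\operatorname{tr}\rho_{ij}-2\operatorname{Re}\big(\operatorname{tr}T_{ij}\operatorname{tr}(T_{ij}\rho_{ij})\big)+2\operatorname{Re}\big(\operatorname{tr}T_{ij}\operatorname{tr}(T_{ij}K_{ij})\big).$$
The middle product is $\operatorname{tr}T_{ij}\operatorname{tr}A_{ij}=\mathbb E_k[jli][jlik]$, which also averages to $S$. The first two terms therefore average to $2dW-2S$, and they cancel the first term of (5). In the original gauge, what remains is
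$$\mathbb E_l\sum_XQ(V_{l,X})=-2\,\mathbb E\operatorname{Re}\big(\operatorname{tr}H_{ijl}\operatorname{tr}(H_{ijl}K_{ij})\big).\tag{8}$$

The right side is linear in the gradient of $W$, with smooth coefficients. So is $V^2W-3Q(V)=dW(\nabla_VV)$, for any smooth field $V$. Together these define $Y$.

At a weakly stable point, (8) says that a positive combination of the nonpositive numbers $Q(V_{l,X})$ is zero. Each therefore vanishes. A null vector of a semidefinite form lies in its kernel. ∎

### B.3 Hermitian holonomies

The next lemma is an infinitesimal version of Zykov's vertex-cloning argument from extremal graph theory.

**Lemma 2.** *A weakly stable $U(d)$ connection whose triangle holonomies are all Hermitian is flat.*

*Proof.* Put $\xi_{ij}=\operatorname{tr}\rho_{ij}$ and $e_i=\mathbb E_j\xi_{ij}$. The numbers $\xi_{ij}$ are real and symmetric, with $\xi_{ij}\le d=\xi_{ii}$. Choose $l$ with $e_l$ maximal. In gauge $l$ every link is Hermitian.

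Fix $p\ne l$, let $\varphi$ be the indicator function of $p$, and set
$$\Delta_{ij}=\sqrt{-1}\,(\varphi_i-\varphi_j)I.$$
This is tangent because the links are Hermitian. The two averages in (5) are
$$\mathbb E(\varphi_j-\varphi_i)(\varphi_j-\varphi_k)\operatorname{tr}T_{ki}=w_pe_l-2w_p^2\xi_{lp}+w_p^2d,$$
$$\mathbb E(\varphi_i-\varphi_j)^2\xi_{ij}=2w_pe_p-2w_p^2d.$$
Therefore
$$Q(\Delta)=2w_p(e_l-e_p)+4w_p^2(d-\xi_{lp}).$$
Both terms are nonnegative, so weak stability forces $\xi_{lp}=d$. Hence $H_{lkp}=I$ for all $k$ and $p$. Every link is then trivial in gauge $l$. ∎

### B.4 Proof of Theorem 1(a)

Let $T^0$ maximize $W$ over an open coordinate ball $\Omega$, and put
$$\mathcal M=\{T\in\Omega:W(T)=W(T^0)\}.$$
Every point of $\mathcal M$ is a local maximum, hence critical. By Lemma 1 and A1, the integral curve of any $V_{l,X}$ through any point of $\mathcal M$ stays in $\mathcal M$ for small times.

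**Step 1: spectra around an edge are symmetric.** Take $T\in\mathcal M$ and entities $l,j$. Along $V_{l,I}$, each $H=H_{lkj}$ obeys $\dot H=I-H^2$. With $s=\tanh t$, the solution is
$$(H+sI)(I+sH)^{-1}=H+\sum_{p\ge1}(-1)^{p-1}s^p\,(H^{p-1}-H^{p+1}).$$
By criticality, its average over $k$ is Hermitian for all small real $s$. Induction on $p$ shows that $\mathbb E_kH_{lkj}^p$ is Hermitian for every $p\ge0$.

Let $\nu_{lj}$ be the measure on the unit circle that gives mass $w_k$ to each eigenvalue of $H_{lkj}$, counted with multiplicity and summed over $k$. All its moments are real. So $\nu_{lj}$ is invariant under complex conjugation, at every point of $\mathcal M$.

**Step 2: determinants are frozen.** On $\Omega$ choose smooth real branches $\theta_{ikj}$ of $\arg\det H_{ikj}$. Let $\operatorname{Arg}$ take values in $(-\pi,\pi]$. Modulo $2\pi$, the number $\theta_{ikj}$ is the sum of $\operatorname{Arg}z$ over the eigenvalues $z$ of $H_{ikj}$. By Step 1, $\int\operatorname{Arg}\,d\nu_{ij}=\pi\nu_{ij}(\{-1\})$ on $\mathcal M$. Hence, on $\mathcal M$,
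$$\mathbb E_k\theta_{ikj}\in\pi(w_1\mathbb Z+\dots+w_n\mathbb Z).$$
This set is countable, so $\mathbb E_k\theta_{ikj}$ is constant along every continuous curve in $\mathcal M$.

Differentiate along $V_{l,X}$ at $T^0$. By (1), the derivative of $\arg\det T_{ij}$ is
$$\gamma_{ij}=\operatorname{Im}\operatorname{tr}(XH_{lij}^*-H_{lij}X)=-2\operatorname{Im}\operatorname{tr}(XH_{lij}).$$
It satisfies $\gamma_{ji}=-\gamma_{ij}$ and $\gamma_{lj}=0$. The constancy just proved gives
$$\mathbb E_k(\gamma_{ik}+\gamma_{kj}+\gamma_{ji})=0.$$
Thus $\gamma_{ij}=\phi_i-\phi_j$, where $\phi_i=\mathbb E_k\gamma_{ik}$. Since $\gamma_{lj}=0$ for all $j$, the function $\phi$ is constant and $\gamma=0$.

**Step 3: conclusion.** We have shown that $\operatorname{Im}\operatorname{tr}(XH_{lij})=0$ for all $l,i,j$ and all $X$ in a basis of the Hermitian matrices. So every holonomy of $T^0$ is Hermitian, and $T^0$ is flat by Lemma 2.

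Finally, $\{W\ge c\}$ is compact and semialgebraic, so it has finitely many components. A maximizer of $W$ on any component is a local maximum, hence flat. The flat connections form a connected set, being the image of $U(d)^n$. There is therefore only one component. ∎

### B.5 Proof of Theorem 1(b)

Extend $W_w=\sum_{ijk}w_iw_jw_k\operatorname{tr}H_{ijk}$ to all $w\in(0,\infty)^n$. Scaling $w$ changes neither weak stability nor the kernel of the Hessian. The pairs $(w,T)$ with $T$ non-flat and weakly stable form a semialgebraic set, and its projection to $w$ is a cone. By A2 it suffices to show that this cone has no interior point.

Suppose it has one. By A2 there is a $C^1$ family $T(w)$ of non-flat weakly stable connections over an open set of weights. Differentiate the equation $dW_w(T(w))=0$ with respect to $w_l$:
$$\operatorname{Hess}W_w\Big(\frac{\partial T}{\partial w_l},\,\cdot\,\Big)+d\Big(\frac{\partial W_w}{\partial w_l}\Big)=0,\qquad \frac{\partial W_w}{\partial w_l}=3\sum_{i,j}w_iw_j\operatorname{tr}H_{lij}.$$
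Evaluate this on $V_{l,I}$. The Hessian term vanishes by Lemma 1. Since $\dot H_{lij}=I-H_{lij}^2$, we obtain
$$0=\sum_{i,j}w_iw_j\operatorname{Re}\operatorname{tr}(I-H_{lij}^2)=\tfrac12\sum_{i,j}w_iw_j\|I-H_{lij}^2\|^2.$$
This holds for every $l$. Every holonomy is thus a unitary involution, hence Hermitian. By Lemma 2 the connection $T(w)$ is flat, a contradiction. ∎

### B.6 Proof of Theorem 2

Identify $SU(2)$ with the unit quaternions, so that $\operatorname{tr}=2\operatorname{Re}$. Let $T$ be weakly stable. Each $K_{ij}$ lies in $\mathfrak{su}(2)$, so criticality again gives $K=0$. Thus $\rho_{ij}=\rho_{ji}$ is a real number and $A_{ij}=\rho_{ij}T_{ij}$. Formula (5) becomes
$$\tfrac12Q(\Delta)=2\,\mathbb E\operatorname{Re}(\Delta_{ij}\Delta_{jk}T_{ki})-\mathbb E\,\rho_{ij}|\Delta_{ij}|^2.$$
For $\Delta$ supported on one edge $\{i,j\}$, this equals $2w_iw_j(w_i+w_j-\rho_{ij})|\Delta_{ij}|^2$. Since also $\rho_{ii}=1$, every $\rho_{ij}$ is positive.

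For entities $l,m$ and $q$ in the standard basis of the quaternions, define
$$Z_{ij}=T_{il}\,q\,T_{mj}+T_{im}\,\bar q\,T_{lj},\qquad t_{ij}=\operatorname{Re}(Z_{ij}T_{ji}),\qquad \Delta_{ij}=Z_{ij}-t_{ij}T_{ij}.$$
Since $Z_{ji}=\overline{Z_{ij}}$, the family $\Delta$ is tangent. Let $\operatorname{Av}=\frac12\mathbb E_{l,m}\sum_q$. We use the identities
$$\sum_qqMq=\sum_q\bar qM\bar q=-2\bar M,\qquad \sum_q\operatorname{Re}(qM)\,q=\bar M.$$
The second gives $\sum_qt_{ij}q=T_{li}T_{ij}T_{jm}+T_{lj}T_{ji}T_{im}$.

For a triple $i,j,k$, abbreviate $x=\rho_{ij}$, $y=\rho_{jk}$, $z=\rho_{ik}$ and $c=\operatorname{Re}H_{ijk}$. Multiplying out,
$$\begin{aligned}\operatorname{Av}Z_{ij}Z_{jk}&=4zT_{ik}-2xy\,T_{ij}T_{jk},\\ \operatorname{Av}t_{ij}Z_{jk}&=xy\,T_{jk}+z\,T_{ji}T_{ik},\\ \operatorname{Av}t_{ij}t_{jk}&=xy+zc.\end{aligned}$$
In $\Delta_{ij}\Delta_{jk}T_{ki}$, the real parts of the two mixed terms are exchanged by $i\leftrightarrow k$. Hence
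$$\operatorname{Av}\operatorname{Re}(\Delta_{ij}\Delta_{jk}T_{ki})=(4z-2xyc)-2(xyc+z)+c(xy+zc)=(2+c^2)z-3xyc.$$
Setting $k=i$ gives $\operatorname{Av}|\Delta_{ij}|^2=3(1-x^2)$.

The number $c$ is symmetric in $i,j,k$, so we may permute $x,y,z$ under $\mathbb E$. This gives
$$\begin{aligned}\tfrac12\operatorname{Av}Q(\Delta)&=\mathbb E\big[x+2xc^2+3x^3-6xyc\big]\\&=\mathbb E\big[x(1-c^2)+3x(c-y)^2+\tfrac32(x+y)(x-y)^2\big].\end{aligned}$$
All three terms are nonnegative, so weak stability makes each vanish. Since $x>0$, we get $c=y$ on every triple. Taking $i=j$ gives $\rho_{jk}=1$ for all $j,k$, so $T$ is flat. ∎

### B.7 Proof of Proposition 1

Expanding a tangent vector in an orthonormal basis of $\mathfrak u(d)$ splits $Q$ into $d^2$ copies of the scalar form. So take $d=1$. Inner products of vectors are conjugate-linear in the first argument.

Put $s=\sqrt{r+1}$ and $G_{ij}=\langle\psi_i,\psi_j\rangle$. As $n\times n$ matrices, $T=sG+(1-s)I$, and $G^2=rG$ by A5. The matrix $T$ has the negative eigenvalue $1-s$, whereas the matrix of a flat connection is positive semidefinite. So $T$ is not flat.

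For $i\ne j$ we find $\rho_{ij}=(sr+2-2s)/n$. This is real, so $T$ is critical. Write $\Delta_{ij}=\sqrt{-1}\,b_{ij}T_{ij}$, with $b$ real and antisymmetric. Then (5) gives
$$n^3Q(\Delta)=s\sum_j\Big(2\|u_j\|^2-r\sum_ib_{ij}^2\Big),\qquad u_j=\sum_ib_{ij}T_{ij}\psi_i.$$
At a critical point, gauge directions lie in the kernel of $Q$. We may therefore assume that $\sum_ib_{ij}=0$ for all $j$. Then $\langle\psi_j,u_j\rangle=s^{-1}\sum_ib_{ij}=0$.

If $u_j\ne0$, put $v=u_j/\|u_j\|$ and $z_i=s\langle v,\psi_i\rangle\langle\psi_i,\psi_j\rangle$. Since $v\perp\psi_j$, A5 gives $\sum_i|z_i|^2=r$ and $\sum_iz_i^2=0$. (The second identity is the "$Q$–$Q^T$ property" of [20].) Thus $\sum_i(\operatorname{Re}z_i)^2=r/2$, and
$$\|u_j\|^2=\Big(\sum_ib_{ij}\operatorname{Re}z_i\Big)^2\le\frac r2\sum_ib_{ij}^2.$$
Hence $Q\le0$. ∎

### B.8 Proof of Theorem 3

Let $F$ be the map (2). For $\eta<\frac12$ the argument of $\Pi$ is invertible, so $F$ is analytic. Reversing an edge replaces all the $H_k$ by a common conjugate of their adjoints, which leaves (3) unchanged. So $F$ maps connections to connections. It also preserves $SU(2)$, because the quaternions are closed under real linear combinations.

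**Ascent.** Fix an edge and write $K=K_{ij}$. Let $H_k^-$ be the skew-Hermitian part of $H_k$. Then $K=\mathbb E_kH_k^-$, and (3) reads $s_k=\langle H_k^-,K\rangle/d$. Differentiating the softmax average with respect to the inverse temperature gives
$$N:=\sum_k\alpha_kH_k^-=K+\frac1d\int_0^\beta\Sigma_\tau K\,d\tau.$$
Here $\Sigma_\tau$ is the covariance operator of $H_k^-$ under the softmax at inverse temperature $\tau$. It is positive semidefinite, with norm at most $d$. Consequently
$$\langle N,K\rangle\ge\|K\|^2,\qquad\|N\|\le(1+\beta)\|K\|.$$

For small Hermitian $P$ and small skew-Hermitian $R$, we have $\Pi(I+P)=I$, and therefore
$$\log\Pi(I+P+R)=R+O\big((\|P\|+\|R\|)\|R\|\big).$$
It follows that $F(T)_{ij}=e^{a_{ij}}T_{ij}$ with $a_{ij}=\eta N+O(\eta^2\|K\|)$. The constants depend only on $d$ and $\beta$.

By (5) and Cauchy–Schwarz, $|Q(\Delta)|\le3\,\mathbb E\|\Delta_{ij}\|^2$ at every connection. Taylor's formula and (4) now give, for $\eta\le\eta_0(d,\beta)$,
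$$W(F(T))-W(T)\ge3\,\mathbb E\langle a_{ij},K_{ij}\rangle-\tfrac92\,\mathbb E\|a_{ij}\|^2\ge\tfrac\eta9\|\nabla W(T)\|^2.\tag{9}$$
Also $\operatorname{dist}(F(T),T)\le C\|\nabla W(T)\|$. So the fixed points of $F$ are exactly the critical points of $W$, and every orbit converges by A3.

**Stable fixed points.** Let $T^0$ be a non-flat fixed point. By A3 it has a closed neighborhood in which every critical point has the value $W(T^0)$. By Theorem 1(a) or Theorem 2, there are points arbitrarily near $T^0$ where $W$ is larger. Their orbits converge to critical points of larger value, so they leave the neighborhood. Thus $T^0$ is not Lyapunov stable, which proves (a).

**Strict saddles are avoided.** Each block of $(F(T)-T)/\eta$ is a fixed smooth function of $\eta$, $T_{ij}$ and weighted averages over $k$. The softmax denominator is at least $e^{-\beta}$. In the maximum norm over edges, the derivative of this map is therefore bounded in terms of $d$ and $\beta$ alone. After decreasing $\eta_0$, the map $F$ is a local diffeomorphism.

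At a strict saddle, let $J$ be the derivative of $F$, let $\mathsf H$ be the Hessian of $W$, and put $h(v)=\langle v,\mathsf Hv\rangle$. The second-order terms of (9) give
$$h(Jv)\ge h(v)+\tfrac{2\eta}9\|\mathsf Hv\|^2\ge\big(1+\tfrac{2\eta}9\lambda\big)h(v),$$
where $\lambda$ is the smallest positive eigenvalue of $\mathsf H$. If $h(v)>0$, then $h(J^tv)$ grows exponentially. So $J$ has spectral radius greater than one.

We finish as in [21]. Cover the strict saddles by countably many of the neighborhoods in A4. An orbit converging to a strict saddle eventually stays in one of them, so it enters one of countably many null sets. Preimages of null sets under a local diffeomorphism are null. Hence almost every orbit has a weakly stable limit. Under the hypotheses of (b), that limit is flat by Theorem 1(b) or Theorem 2. ∎

### B.9 Proof of Proposition 2

Index the entities by the two-element subsets of $\{1,\dots,8\}$. Put $\sigma_{ii}=0$. For $i\ne j$, put $\sigma_{ij}=1$ if the subsets meet and $\sigma_{ij}=-1$ otherwise. This is the sign matrix of the classical 28 equiangular lines in $\mathbb R^7$.

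Indeed, the vectors $4(e_a+e_b)-\mathbf 1\in\mathbb R^8$ have Gram matrix $24I+8\sigma$. They form one orbit in the irreducible seven-dimensional representation of $S_8$, so this Gram matrix has eigenvalues $96$ and $0$. Hence $\sigma$ has eigenvalues $9$ and $-3$, and $\sigma^2=6\sigma+27I$. With $\sigma_{ijk}=\sigma_{ij}\sigma_{jk}\sigma_{ki}$, it follows that $\sum_k\sigma_{ijk}=6$ on every edge.

Take $T_{ij}=\sigma_{ij}I$ for $i\ne j$. Ten of the 26 triangles at each edge have holonomy $-I$. The square score is $(6\sigma_{ijk}-1)/25$ and the literal score is $\sigma_{ijk}$. In both cases $\alpha_k=e^{b\sigma_{ijk}}/Z$, with $b=6\beta/25$ or $b=\beta$, and with the same $Z$ on every edge. The hypotheses give $b\ge0.48>\frac12\log\frac52$, and so $\tanh b>\frac37$.

The aggregated message is $\kappa T_{ij}$, where
$$\kappa=(26\sinh b+6\cosh b)/Z>0.$$
So $T$ is a fixed point.

Perturb it to $e^{a_{ij}}T_{ij}$, with $a_{ji}=-a_{ij}$, and write $(\delta a)_{ijk}=a_{ij}+a_{jk}+a_{ki}$. To first order, changes in the $\alpha_k$ only add real multiples of $T_{ij}$ to the message, and $\Pi$ removes these. The linearization of (2) is therefore $I-\eta'L$, where
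$$(La)_{ij}=\sum_k\alpha_k\sigma_{ijk}(\delta a)_{ijk},\qquad \eta'=\frac\eta{1-\eta+\eta\kappa}\le\frac1\kappa.$$

The coefficient $\alpha_k\sigma_{ijk}$ is symmetric in $i,j,k$, so $L$ is symmetric for the norm $\|a\|^2=\sum_{ij}\|a_{ij}\|^2$. It annihilates the gauge directions $a_{ij}=\phi_i-\phi_j$. Their orthogonal complement is given by $\sum_ja_{ij}=0$ for all $i$. On that complement,
$$\begin{aligned}Z\langle a,La\rangle&=\tfrac13\sum_{ijk}(\sinh b+\sigma_{ijk}\cosh b)\,\|(\delta a)_{ijk}\|^2\\&=28\sinh b\,\|a\|^2+\cosh b\,\Big(6\|a\|^2-2\sum_{j}\sum_{i,k}\sigma_{ik}\langle\sigma_{ji}a_{ji},\sigma_{jk}a_{jk}\rangle\Big).\end{aligned}$$
The spectrum of $\sigma$ lies in $[-3,9]$, so the last bracket lies between $-12\|a\|^2$ and $12\|a\|^2$. Since $\tanh b>\frac37$, the eigenvalues of $\eta'L$ on the complement are positive. They are at most
$$\frac{28\sinh b+12\cosh b}{26\sinh b+6\cosh b}<2.$$

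The linearization is thus a strict contraction normal to the gauge orbit. By equivariance, the same holds at every point of the orbit, which is a compact manifold of fixed points. In a small neighborhood of it, each layer shrinks the distance to the orbit by a fixed factor less than one. ∎
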